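# Status Updating via Integrated Sensing and Communication: Fibonacci and Golden-Ratio Scaling of the Switching Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how long a base station should keep transmitting a stored measurement before it senses again. In the integrated sensing and communication (ISAC) model of Soleymani, Assaad, and Baras, the answer is encoded by a switching curve that is known to be monotone. We determine its shape. We keep their assumptions that communication is at least as reliable and at least as costly as sensing. We also bound the cost difference (at most one suffices) and consider age gaps above an explicit offset, which vanishes for equal costs. Let $T(d)$ be the optimal attempt limit for a measurement that is $d$ slots newer than the receiver's. Up to rounding and absolute constant factors, $T$ is an explicit piecewise power law whose exponents are the Fibonacci ratios $1,\frac12,\frac23,\frac35,\dots$. If the sensing success probability $\lambda_s$ tends to zero, with equal costs, comparable links, and discount rate $O(\lambda_s)$, then $T(d)\sim\varphi^{2-\varphi}\lambda_s^{\varphi-2}d^{\varphi-1}$ for $1\le d=o(1/\lambda_s)$, where $\varphi$ is the golden ratio. For fixed parameters, the curve is asymptotically straight, with an explicit slope. Finally, for suitable parameters, the optimal action in a single state reverses arbitrarily many times as the communication link improves.

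**Index Terms.** Age of information, Markov decision processes, switching curves, Golomb's sequence.

## I. Introduction

An ISAC base station that keeps a remote agent informed must acquire each measurement before it can deliver it. When the two operations compete for the same slots, every failed transmission forces a choice. Another attempt may deliver the stored measurement at once, while sensing postpones delivery in exchange for a newer one. Soleymani, Assaad, and Baras [1] formulated this choice as a Markov decision process (MDP) for the age of information (AoI) [2]. They showed that a nondecreasing curve separates the sensing and communication regions.

Monotonicity does not say where this curve lies or how it responds to the links. A natural guess is to weigh the age that a transmission would remove at the receiver against the age that sensing would remove at the base station. This gives a straight line. We show that the curve is indeed asymptotically straight, but that this line can underestimate the optimal number of attempts by an unbounded factor.

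The reason is that the decision refers to itself. The value of a stored measurement depends on how long it will be transmitted. That duration depends on the value of the measurement that would replace it. For unreliable links, this loop reduces to the equation $f'=f^{-1}$, where $f^{-1}$ is the inverse function, and the golden ratio appears as an exponent.

### A. Related Work

*1) Timely Sensing and Communication:* Zanni *et al.* [3] added a joint mode to the model of [1] and obtained ordered thresholds, truncation bounds, and index policies. They use concavity of the value function and a recursion for its diagonal increments, as we do. Banerjee and Ulukus [4] studied a system in which a sample can be taken and transmitted in the same slot. There, the packet-replacement threshold does not depend on the receiver's age. Here sensing occupies slots of its own, and that dependence is the object of study.

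*2) Two-Hop Status Updating:* Gu *et al.* [5] considered the same dynamics for a half-duplex relay, under an average-age criterion with a forwarding constraint. They proved monotonicity in the relay age and the age gap, and analysed a heuristic with two constant thresholds. The monotonicity in our Lemma 2 is the discounted counterpart of theirs. To our knowledge, no earlier work gives the order of growth of the optimal boundary in this model.

*3) Self-Describing Sequences:* In Golomb's sequence $1,2,2,3,3,4,4,4,\dots$, the $n$th term counts the occurrences of $n$. This term is asymptotic to $\varphi^{2-\varphi}n^{\varphi-1}$ [6], with relative error $O(1/\log n)$ [7]. The associated equation $h'=1/(h\circ h)$, satisfied by $h=f^{-1}$, is studied in [8]. The power solution and the idea of alternately improving upper and lower bounds come from this literature. Our contribution is to show that they govern an optimal updating policy. The estimates we need are proved below.

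### B. Contributions and Outline

We reduce the Bellman equation to an exact equation along the diagonals of the state space. Under the assumptions of Section II, and above the cost offset, we then determine the attempt limit up to absolute constants (Theorem 1). We obtain its sharp asymptotics for gaps that are small on the sensing time scale (Theorem 2), and the asymptote of the curve at large ages (Theorem 3). We also show that the policy can oscillate in the communication reliability (Theorem 4). Section II states the problem, Section III proves the results, Section IV evaluates them in examples, and Section V concludes.

## II. Problem Statement

### A. System Model

We use the model of [1]. In each slot, a base station either senses the state of a remote source or sends its latest measurement to that source. Sensing costs $c_s$ and succeeds with probability $\lambda_s$. Communication costs $c_c$ and succeeds with probability $\lambda_c$. Attempts are independent, and their outcomes are observed. As in [1], we assume throughout that
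$$0<\lambda_s\le\lambda_c\le1,\qquad 0\le c_s\le c_c .$$

### B. Freshness Metric

The state is $(i,j)$ with $1\le j\le i$, where $i$ is the AoI at the source and $j$ is the AoI at the base station. Successful sensing leads to $(i+1,1)$, successful communication to $(j+1,j+1)$, and any failure to $(i+1,j+1)$. Thus failures preserve the *gap* $d=i-j$. We adjoin the state $(0,0)$, from which the same rules always lead to $(1,1)$.

### C. Decision-Making Problem

The stage cost is $i$ plus the cost of the action, and the discount factor is $\gamma\in(0,1)$. Define
$$p=\gamma\lambda_s,\qquad q=\gamma\lambda_c,\qquad \nu=1-\gamma,\qquad \ell=\nu+q,\qquad \delta=c_c-c_s,$$
$$m=\frac p\ell\in(0,1),\qquad \kappa_0=\frac{q}{\nu+p},\qquad D=\frac{\delta}{\kappa_0}.$$
The optimal cost $V$ is finite and satisfies $V=\min\{Q_{\rm sense},Q_{\rm comm}\}$, where
$$\begin{aligned}
Q_{\rm sense}(i,j)&=i+c_s+pV(i+1,1)+(\gamma-p)V(i+1,j+1),\\
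Q_{\rm comm}(i,j)&=i+c_c+qV(j+1,j+1)+(1-\ell)V(i+1,j+1).
\end{aligned}\tag{1}$$
The optimal policy selects a minimiser, with ties resolved in favour of sensing.

Let $T(d)$ be the number of $j\ge1$ for which this policy communicates in state $(d+j,j)$. By Lemma 2 below, these are $j=1,\dots,T(d)$. A fresh measurement with gap $d$ is therefore transmitted until it is delivered or has failed $T(d)$ times. The switching curve of [1], defined by sensing if and only if $i\le\tau(j)$, is
$$\tau(j)=j+\max\{d\ge0:T(d)<j\}.\tag{2}$$

Theorems 1 and 2 use the additional condition
$$\delta\le 1/(\nu+p),\tag{A}$$
which holds whenever $c_c-c_s\le1$. The quantity $D$ is the cost offset, and it is zero for equal costs.

We write $\varphi=(1+\sqrt5)/2$, so that $1/\varphi=\varphi-1$. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2$, and so on. Logarithms are natural, and $x^+=\max\{x,0\}$.

## III. Main Results

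For integers $i,d\ge0$, define
$$\psi(i)=V(i,i),\qquad \sigma_i=\psi(i+1)-\psi(i),\qquad w(d)=\psi(d+1)-V(d+1,1).$$
Here $w(d)$ is the value of holding a fresh measurement with gap $d$, and $w(0)=0$. Put $\sigma_*=(1+m)/(\nu+p)$. Direct calculation gives
$$1-\nu\sigma_*=m\kappa_0,\qquad q\sigma_*=(1+m)\kappa_0.\tag{3}$$

**Lemma 1.** *The sequence $\sigma_i$ is nonincreasing, and for all $i\ge0$,*
$$pw(i)=i+c_s+\gamma\psi(i+1)-\psi(i)\ge0,\tag{4}$$
$$\sigma_*\le\sigma_i\le\sigma_0=\nu V(1,1)-c_s\le\frac{1+2m}{\nu+p}+\delta.\tag{5}$$

*Proof. Step 1: Concavity.* For a given initial state, a policy is a rule that maps past outcomes to actions. Fix such a rule and vary the initial state $(i,j)$. The source AoI at time $k$ is $i+k$ while the source holds its initial measurement, and $j+k$ while it holds the base station's initial measurement. Once it holds a new measurement, its AoI does not depend on $(i,j)$.

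The cost of the rule is thus affine in $(i,j)$, with coefficients in $[0,1/\nu]$. Taking the infimum shows that $V$ is concave, and is nondecreasing and $1/\nu$-Lipschitz in each coordinate. Hence $\sigma_i$ is nonincreasing and $w\ge0$.

By (1), $Q_{\rm sense}(i,i)-Q_{\rm comm}(i,i)=-\delta-pw(i)\le0$. So $\psi(i)=Q_{\rm sense}(i,i)$, which is (4). Setting $i=0$ gives the formula for $\sigma_0$.

*Step 2: Lower bound.* Let $G_s,G_c,G_c'$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\lambda_s,\lambda_c,\lambda_c$. Then $\mathsf E\gamma^{G_s}=p/(\nu+p)$ and $\mathsf E\gamma^{G_c}=q/\ell$.

Along the diagonal, the cost of a rule has slope $\mathsf E\sum_{0\le k<N}\gamma^k$, where $N$ is the first time the source holds a new measurement. This requires a sensing success followed by a communication success, so $N$ stochastically dominates $G_s+G_c$. Every rule therefore has slope at least $(1-m\kappa_0)/\nu=\sigma_*$, and $\sigma_i\ge\sigma_*$ follows.

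*Step 3: Upper bound.* Starting from $(1,1)$, alternately sense until success and communicate until success. From any slot, the time needed to acquire and deliver a new measurement is stochastically at most $G=G_c'+G_s+G_c$. The source AoI at time $k$ is at most $k+1$, and for $0\le n\le k$ it exceeds $n$ with probability at most $\Pr(G>n)$. Hence
$$\sigma_0\le\delta+\sum_{n\ge0}\gamma^n\Pr(G>n)=\delta+\frac{1-\mathsf E\gamma^G}{\nu}=\delta+\sigma_*+\frac{m\kappa_0}{\ell}.$$
Since $q\le\ell$, this proves (5). ∎

For $d\ge0$ and $j\ge1$, define
$$r(d,j)=q\sum_{n=j+1}^{j+d}\sigma_n-pw(d+j)-\delta.\tag{6}$$
The first term is the expected gain from a transmission. The second is the expected gain from sensing, which that transmission forgoes.

**Lemma 2.** *The following statements hold.*

1. *For all $i\ge0$, we have $0\le p[w(i+1)-w(i)]\le m\kappa_0$ and $\sigma_i\ge\sigma_0-i$.*
2. *The function $r$ is nonincreasing in $j$, and $r(d+1,j)-r(d,j)\ge\kappa_0$.*
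3. *In state $(d+j,j)$, the difference $Q_{\rm sense}-Q_{\rm comm}$ has the same sign as $r(d,j)$. Moreover,*
$$w(d)=\sum_{j\ge1}(1-\ell)^{j-1}r(d,j)^+.\tag{7}$$

*Proof. Step 1: Monotonicity in $d$.* Differencing (4) and using Lemma 1 gives
$$p[w(i+1)-w(i)]=1+\gamma\sigma_{i+1}-\sigma_i\le1-\nu\sigma_*=m\kappa_0.\tag{8}$$
By (3), it follows that $r(d+1,j)-r(d,j)\ge q\sigma_*-m\kappa_0=\kappa_0$.

*Step 2: Monotonicity in $j$.* Let $U(d,j)=\psi(d+j)-V(d+j,j)$, which lies in $[0,d/\nu]$. Combining (1) and (4) gives
$$U(d,j)=\max\big\{(\gamma-p)U(d,j+1),\ r(d,j)+(1-\ell)U(d,j+1)\big\}.\tag{9}$$
The two entries are $\psi(d+j)-Q_{\rm sense}$ and $\psi(d+j)-Q_{\rm comm}$.

Both coefficients in (9) lie in $[0,\gamma]$. By Step 1, the finite number $\sup_j[U(d,j)-U(d+1,j)]^+$ is thus at most $\gamma$ times itself, and so it vanishes. Hence $w(d)=U(d,1)$ is nondecreasing. The identity in (8) now gives $\sigma_i\le1+\sigma_{i+1}$, and (6) shows that $r$ is nonincreasing in $j$.

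*Step 3: Solution of the recursion.* By the same contraction argument, (9) has only one bounded solution for each $d$. Consider the bounded sequence
$$\tilde U(j)=\sum_{t\ge0}(1-\ell)^tr(d,j+t)^+.$$
If $r(d,j)\le0$, then $\tilde U(j)=\tilde U(j+1)=0$, and the entries in (9) are $0$ and $r(d,j)$. If $r(d,j)>0$, then $\tilde U(j+1)\le r(d,j)/\ell$. The second entry equals $\tilde U(j)$ and exceeds the first by
$$r(d,j)-(q-p)\tilde U(j+1)>0.$$
Thus $\tilde U(j)=U(d,j)$, which proves the third statement. ∎

We now normalise by setting
$$\kappa=q\sigma_0,\qquad v(d)=pw(d)/\kappa,\qquad \rho(d,j)=r(d,j)/\kappa.$$

**Lemma 3.** *Under (A), for all $d,j\ge1$,*
$$v(d)=p\sum_{t=1}^{T(d)}(1-\ell)^{t-1}\rho(d,t),\qquad v(d)\le md,\tag{10}$$
$$\rho(d,j)\le d-D/4-v(j),\tag{11}$$
$$\rho(d,j)\ge d/8-v(j)\quad\text{if }d\ge2D,\tag{12}$$
$$d-\ell d(d+j)-D\le\rho(d,j)+v(d+j)\le d.\tag{13}$$

*Proof.* By (5) and (A), we have $\kappa_0\le\kappa\le4\kappa_0$. Then (10) follows from Lemma 2. Inequality (11) and the upper bound in (13) follow from (6), $\sigma_n\le\sigma_0$, and the monotonicity of $w$. For (12), use
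$$r(d,j)\ge r(0,j)+\kappa_0d=\kappa_0(d-D)-pw(j).$$
For the lower bound in (13), use $\sigma_n\ge\sigma_0-n$, together with $1/\sigma_0\le\nu+p\le\ell$ and $\delta/\kappa\le D$. ∎

We next define the profile that $T$ follows. For $y>0$, let
$$H(y)=\begin{cases}y/m,& y\ge m^3,\\[2pt]
\big(m^{(-1)^{n+1}}y^{F_{n-1}}\big)^{1/F_n},& m^{F_{n+2}}\le y\le m^{F_{n+1}},\quad n\ge3.\end{cases}\tag{14}$$
Cassini's identity $F_{n-1}F_{n+1}-F_n^2=(-1)^n$ shows that $H$ is continuous and increasing. On logarithmic axes, its graph is a polygon through the points
$$\big(m^{F_{n+1}},\,m^{F_n}\big),\qquad n\ge2.$$
Let $P$ be the inverse function of $H$, and put
$$L(x)=H(px)/p,\qquad W(x)=P(px)/p.$$
Then $W$ is the inverse function of $L$.

**Lemma 4.** *The profile has the following properties.*

1. *For $x\ge m^2/p$, we have $W(x)=mx$. Below that point, the slopes of $\log W$ against $\log x$ lie in $[3/2,2]$. In particular, $L(x)\ge x$ for all $x>0$.*
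2. *For all $x>0$, we have $W(x)=px\min\{L(x),1/\ell\}$.*
3. *For $0<y\le1$, both $P(y)/y^{\varphi}$ and $H(y)/y^{1/\varphi}$ lie in $[m,1/m]$.*

*Proof.* The slopes in the first statement are $F_n/F_{n-1}$ for $n\ge3$. They imply $W(x)\le mx$, and hence $L(x)\ge x$.

The second statement is equivalent to $P(y)=y\min\{H(y),m\}$. This is immediate for $y\ge m^2$. For $y\le m^2$, both sides equal $m^{F_{n+1}}$ at $y=m^{F_n}$, $n\ge3$, and both are power functions between these points.

For the third statement, it suffices to check $y=1$ and the vertices. At the vertices, it follows from
$$F_{n+1}-\varphi F_n=(-1/\varphi)^n.\tag{15}$$
This completes the proof. ∎

Our first theorem locates the switching curve uniformly in the reliabilities and the discount factor. The constants have not been optimised.

**Theorem 1.** *Under (A), for every integer $d\ge\max\{1,2D\}$,*
$$\lfloor2^{-24}L(d)\rfloor\le T(d)\le2^{30}L(d).$$
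*Moreover, sensing is the only optimal action in state $(d+j,j)$ when $j>2^{30}L(d)$.*

*Proof.* Define
$$M=\max\Big\{1,\ \sup_{j\ge1}\frac{v(j)}{W(j)}\Big\},\qquad \varepsilon=\frac{M^{-2/3}}{16},\qquad N=\frac{64}{\varepsilon}=2^{10}M^{2/3}.$$
The number $M$ is finite, because $v(j)\le mj=W(j)$ for all but finitely many $j$.

*Step 1: Lower bounds.* Let $d\ge\max\{1,2D\}$ and $1\le j\le\varepsilon L(d)$. If $L(d)\ge m^2/p$, then $d=mL(d)$, so $v(j)\le mj\le d/16$. Otherwise, Lemma 4 gives
$$v(j)\le MW(j)\le M\varepsilon^{3/2}W(L(d))=d/64.$$
In either case, (12) yields $\rho(d,j)\ge d/16$. Thus $T(d)\ge J:=\lfloor\varepsilon L(d)\rfloor$.

Suppose also that $\varepsilon L(d)\ge1$. Then $J\ge\varepsilon L(d)/2$, and
$$\sum_{j=1}^J(1-\ell)^{j-1}\ge\frac{1-e^{-\ell J}}{\ell}\ge\frac12\min\{J,1/\ell\}.$$
By (10) and Lemma 4,
$$v(d)\ge\frac{\varepsilon}{64}\,pd\min\{L(d),1/\ell\}=\frac{W(d)}N.\tag{16}$$

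*Step 2: Upper bounds.* Let $d\ge1$ be arbitrary. If $d\le D/4$, then (11) gives $T(d)=v(d)=0$. Otherwise, take any integer $j>NL(d)$. Then $j>Nd\ge2D$ and $\varepsilon L(j)\ge\varepsilon j\ge1$, so (16) applies at $j$. All logarithmic slopes of $W$ are at least one, and therefore
$$v(j)\ge\frac{W(j)}N>\frac{W(NL(d))}N\ge d.$$
By (11), $\rho(d,j)<0$. Hence $T(d)\le NL(d)$, and (10) gives
$$v(d)\le pd\min\{T(d),1/\ell\}\le NW(d).$$

*Step 3: Closing the estimate.* Step 2 shows that $M\le N=2^{10}M^{2/3}$. Hence $M\le2^{30}$, $N\le2^{30}$, and $\varepsilon\ge2^{-24}$. Substituting these bounds in Steps 1 and 2 proves the theorem. ∎

The exponents in (14) converge to $1/\varphi$. We now show that in this limit the leading constant can also be found.

**Theorem 2.** *Assume (A), and let $R=1+\log(1/m)$. There is an absolute constant $C$ such that, for every integer $d\ge\max\{1,12D\}$ with $\log(1/(pd))\ge CR$,*
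$$T(d)=\varphi^{2-\varphi}p^{\varphi-2}d^{\varphi-1}e^{\theta_1},\qquad w(d)=\kappa\,\varphi^{1-\varphi}p^{\varphi-2}d^{\varphi}e^{\theta_2},$$
*where*
$$|\theta_1|,\ |\theta_2|\le C\left(\frac{R^2}{\log(1/(pd))}+\frac Dd\right).$$

*Proof.* Let $f_*(y)=\varphi^{1-\varphi}y^\varphi$ and $h_*(y)=\varphi^{2-\varphi}y^{1/\varphi}$. The function $h_*$ is both the derivative and the inverse of $f_*$. Consequently, for $A,z>0$,
$$\int_0^\infty[z-Af_*(t)]^+dt=\int_0^zh_*(u/A)\,du=A^{-1/\varphi}f_*(z).\tag{17}$$

Denote the gap in the statement by $d_1$. For integers $d\ge d_1$, write $y=pd$ and $f(y)=pv(d)$. Define
$$E(s)=\max\left\{\left|\log\frac{f(pd)}{f_*(pd)}\right|:\ d\ge d_1,\ pd\le e^{-s}\right\},$$
with value zero if there is no such $d$. Set $s_0=500R$ and $s_n=\varphi(s_{n-1}+23R)$. Then
$$500R\varphi^n\le s_n\le561R\varphi^n.\tag{18}$$

*Step 1: Initial estimates.* Suppose that $d\ge d_1$ and $y\le e^{-s_0}$. By Lemma 4,
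$$L(d)\ge H(y)/y\ge my^{\varphi-2}\ge2^{24}.$$
So (16) applies, and $2^{-30}\le f(y)/P(y)\le2^{30}$. Lemma 4 then gives $E(s)\le23R$ for all $s\ge s_0$.

If $n\ge1$ and $y\le e^{-s_n}$, Theorem 1 and Lemma 4 also give
$$p\,(d+T(d)+1)\le2^{31}H(y)\le2^{31}e^{R-s_n/\varphi}\le e^{-s_{n-1}}.\tag{19}$$

*Step 2: Passing between scales.* Fix $n\ge1$ and $d\ge d_1$ with $y\le e^{-s_n}$. Write
$$T=T(d),\qquad A=e^{E(s_{n-1})},\qquad \eta=\frac{e^{-s_{n-1}}}m+\frac D{d_1},\qquad \xi=3\eta+3Ay^{2-\varphi}.$$
We have $e^{-s_{n-1}}/m\le e^{24R-s_n/\varphi}$ and $Ay^{2-\varphi}\le e^{23R-(2-\varphi)s_n}$. Both are at most $e^{-s_n/3}$, since $s_n\ge500R$. Hence
$$\xi\le6e^{-s_n/3}+3D/d_1\le1/2.$$

For $1\le j\le T+1$, inequality (19) shows that $f(y+pj)$ is within a factor $A$ of $f_*(y+pj)$. It also gives $\ell(d+j)\le e^{-s_{n-1}}/m$. Thus $(1-\ell)^{j-1}\ge1-\eta$, and (13) yields
$$(1-\eta)y-Af_*(y+pj)\le p\rho(d,j)\le y-A^{-1}f_*(pj).\tag{20}$$

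Insert the upper bound into (10), compare the sum with an integral, and use (17). Using also $\rho(d,T)>0$ when $T\ge1$, we obtain
$$f(y)\le A^{1/\varphi}f_*(y),\qquad pT\le A^{1/\varphi}h_*(y).$$

Since $\rho(d,T+1)\le0$, the left side of (20) is nonpositive at $j=T+1$, and hence at all larger $j$. As $p\le y$, this gives
$$pT\ge(1-\eta)^{1/\varphi}A^{-1/\varphi}h_*(y)-2y.$$
It also allows us to sum the positive part of the left side over all $j\ge1$. By (10) and (17),
$$\begin{aligned}
f(y)&\ge(1-\eta)\int_{y+p}^\infty[(1-\eta)y-Af_*(t)]^+dt\\
&\ge(1-\eta)^{1+\varphi}A^{-1/\varphi}f_*(y)-2y^2.
\end{aligned}$$

Both $2y/h_*(y)$ and $2y^2/f_*(y)$ are at most $3y^{2-\varphi}$. Therefore the ratios $f(y)/f_*(y)$ and $pT/h_*(y)$ lie in $[A^{-1/\varphi}(1-\xi),A^{1/\varphi}]$. Since $-\log(1-\xi)\le2\xi$, their logarithms are bounded in absolute value by
$$B_n:=\frac{E(s_{n-1})}{\varphi}+12e^{-s_n/3}+\frac{6D}{d_1}.$$

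*Step 3: Iteration.* Step 2 implies $E(s_n)\le B_n$. By induction,
$$B_n\le\varphi^{-n}\Big(23R+12\sum_{k\ge1}\varphi^ke^{-s_k/3}\Big)+\frac{6\varphi^2D}{d_1}.$$
By (18), the series is bounded by an absolute constant. For $C\ge561\varphi$, we can choose $n\ge1$ with $s_n\le\log(1/(pd_1))<s_{n+1}$. Then
$$\varphi^{-n}\le\frac{561\varphi R}{\log(1/(pd_1))}.$$
Applying Step 2 at $d=d_1$ and recalling that $w(d)=\kappa f(pd)/p^2$ completes the proof. ∎

The leading term of $T(d)$ does not involve $\lambda_c$. Its exponent and constant are those of Golomb's sequence.

Theorem 2 can also be read in the coordinates of [1]. Let $p\to0$ under (A), with $m$ bounded away from zero and $D$ bounded. Then
$$\tau(j)-j\sim\varphi^{1-\varphi}p^{\varphi-1}j^{\varphi}\qquad\text{when }p^{\varphi-2}\ll j\ll1/p.$$
Indeed, the right side $x$ satisfies $x\to\infty$ and $px\to0$. Theorem 2 gives $T(\lceil cx\rceil)\sim c^{1/\varphi}j$ for each fixed $c>0$. The claim follows from (2) and the monotonicity of $T$.

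We next turn to the other end of the curve, where (A) is not needed.

**Theorem 3.** *For fixed parameters, there is a constant $K\in[0,(D+m/\ell)/(1+m)]$ such that*
$$\tau(j)=\big\lfloor(1+m)j+D-mK+o(1)\big\rfloor\qquad\text{as }j\to\infty.$$

*Proof. Step 1: Convergence of the offset.* Write $pw(i)=m\kappa_0(i-k_i)$. By Lemma 2, the sequence $k_i$ is nondecreasing, with $k_0=0$. Equations (3) and (6) give
$$r(d,j)=\kappa_0\,(d-D-mj+mk_{d+j})+q\sum_{n=j+1}^{j+d}(\sigma_n-\sigma_*).\tag{21}$$
Substitute this into (7), using $r^+\ge r$, $k_{d+j}\ge k_d$, and $\sigma_n\ge\sigma_*$. Since $w(d)=\kappa_0(d-k_d)/\ell$, we obtain
$$d-k_d\ge d-D-m/\ell+mk_d.$$
Hence $k_d$ converges to a limit $K$ in the stated interval.

*Step 2: Location of the boundary.* By (3) and (8),
$$m\kappa_0(k_{i+1}-k_i)=\nu(\sigma_{i+1}-\sigma_*)+(\sigma_i-\sigma_{i+1}).$$
Both terms on the right are nonnegative, so $\sum_n(\sigma_n-\sigma_*)<\infty$. Thus (21) gives
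$$r(d,j)/\kappa_0=d-D-m(j-K)+o(1)$$
as $j\to\infty$, uniformly in $d\ge0$. Since $\tau(j)-j$ is the largest $d$ with $r(d,j)\le0$, the result follows. ∎

One might expect a better communication link to move the curve in one direction. However, the Fibonacci ratios approach their limit from alternating sides, and this has the following consequence.

**Theorem 4.** *Fix $\gamma,\lambda_s,c_s,c_c$ with $\nu\le p$. Fix an integer $d\ge\max\{1,4\delta\}$ with $s:=\log(1/(pd))\ge1$, and let $j=\lfloor p^{\varphi-2}d^{\varphi-1}\rfloor$. As $\lambda_c$ increases from $\lambda_s$ to $1$, the optimal action in state $(d+j,j)$ changes at least*
$$\frac{\log s}{2\log\varphi}-C'$$
*times, where $C'$ is an absolute constant. This holds however ties are resolved.*

*Proof. Step 1: Choice of reliabilities.* For every $\lambda_c\in[\lambda_s,1]$, we have $D\le2\delta\le d/2$ and $\delta\le1/(4p)\le1/(\nu+p)$. So Theorem 1 applies. As $\lambda_c$ increases, $m$ decreases continuously from $p/(\nu+p)\ge1/2$ to $p$.

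Put $y=pd$, and consider any $n\ge3$ with $\varphi^{2n+1}\le s/22$. Since $F_{n+1}\le\varphi^n\le s$, the number $m_n=y^{1/F_{n+1}}$ lies in $[p,1/2]$. Some $\lambda_c$ therefore gives $m=m_n$, and these values of $\lambda_c$ decrease strictly with $n$.

*Step 2: Alternation.* Let $x=y^{1/\varphi}/p\ge1$, so that $x/2\le j\le x$. When $m=m_n$, the point $y$ is a vertex of $H$. By (15),
$$\log\frac{L(d)}x=\frac{(-1)^n s}{\varphi^{n+1}F_{n+1}}.$$
The absolute value of this expression is at least $22>31\log2$.

For even $n$, we get $j\le2^{-24}L(d)$, so communication is the only optimal action. For odd $n$, we get $j>2^{30}L(d)$, so sensing is the only optimal action. Counting the admissible values of $n$ proves the theorem. ∎

## IV. Numerical Analysis

This section evaluates the formulas above and involves no simulation.

The baseline parameters of [1] are $\gamma=0.95$, $\lambda_s=0.30$, $\lambda_c=0.35$, $c_s=0.10$, and $c_c=0.20$. They give $m=38/51$ and $D\approx0.101$. By Theorem 3,
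$$\tau(j)=\big\lfloor\tfrac{89}{51}j+b+o(1)\big\rfloor,\qquad -0.78<b<0.11.$$
For all large $j$, this confines the threshold to two consecutive integers.

For unreliable links, take equal costs, $\gamma=1/(1+\lambda_s)$, and $\lambda_c=\lambda_s^{\zeta}$. Fix $d\ge1$ and let $\lambda_s\to0$. By Theorem 1, $T(d)$ is of order $\lambda_s^{-e(\zeta)}$, with the following first four regimes.

| Range of $\zeta$ | $L(d)$ | $e(\zeta)$ |
|---|---|---|
| $0\le\zeta<2/3$ | $d\ell/p$ | $1-\zeta$ |
| $2/3<\zeta<4/5$ | $(d/\ell)^{1/2}$ | $\zeta/2$ |
| $4/5<\zeta<7/8$ | $(d^2\ell/p^2)^{1/3}$ | $(2-\zeta)/3$ |
| $7/8<\zeta<12/13$ | $(d^3/(p\ell))^{1/5}$ | $(1+\zeta)/5$ |

The exponent alternately falls and rises, with turning values $1/3,\ 2/5,\ 3/8,\ 5/13,\dots$. For identical links, $\zeta=1$, Theorem 2 gives
$$T(d)\sim\varphi^{2-\varphi}d^{\varphi-1}\lambda_s^{\varphi-2}\approx1.202\,d^{0.618}\lambda_s^{-0.382}.$$
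In this case, comparing the expected immediate age reductions $\lambda_cd$ and $\lambda_sj$ would allow only about $d$ attempts. The optimal limit instead diverges as the links deteriorate.

## V. Conclusions

We determined the shape of the sensing-communication boundary in the model of [1]. Under a bound on the cost difference, and above the cost offset, the attempt limit follows a Fibonacci polygon on logarithmic axes, up to rounding and absolute constants. It obeys a sharp golden-ratio law for small gaps over unreliable links of comparable quality with light discounting, and it is asymptotically linear for large gaps. The optimal policy can also reverse arbitrarily often in the communication reliability.

Our constants are large and the error bound decays only logarithmically, so the fine structure is guaranteed only for very small $\lambda_s$. Future work may sharpen the constants, treat $\lambda_s>\lambda_c$, and determine whether the same exponents arise with the joint mode of [3].
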